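# The inverse problem for ε-subdifferentials at finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract** Every nonempty closed convex set is the $\varepsilon$-subdifferential of some convex function at one given point. We show how far this fact is from extending to several points. Let $\varepsilon>0$ be rational, and prescribe, at finitely many rational points, polytopes given by rational linear inequalities. Deciding whether they are the $\varepsilon$-subdifferentials of one proper lower semicontinuous convex function is NP-complete for two points, when the dimension is part of the input. It is complete for the existential theory of the reals in dimension one, when the number of points is part of the input. It is polynomial when both parameters are bounded. In dimension one, moreover, there is no Helly-type criterion, rational data can force function values of any algebraic degree, and the set of admissible values, modulo constants, can be homeomorphic to any compact semialgebraic set.

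**Key words** $\varepsilon$-subdifferentials – Inverse problems – Linear inequality systems – Computational complexity – Universality.

**Mathematics Subject Classification (2020)** 49J52, 52A41, 68Q17, 14P10

## 1 Introduction

Approximate subgradients go back to Brøndsted and Rockafellar [5] and are a standard tool of convex optimization [10]. The direct problem of computing $\partial_\varepsilon f(a)$ has been solved efficiently for piecewise defined functions of one variable by Bajaj, Hare and Lucet [3] and by Kumar and Lucet [11]. Integration theorems, such as those in [6], recover a function from the $\varepsilon$-subdifferentials that it is known to have. The *inverse problem* asks whether given sets are $\varepsilon$-subdifferentials at all.

Goberna, Ridolfi and Vera de Serio treated this problem by means of linear semi-infinite systems. They proved that, for any nonempty closed convex set $F\subset\mathbb R^n$, any $a\in\mathbb R^n$ and any $\varepsilon\ge0$, some proper lower semicontinuous (lsc) convex function satisfies $\partial_\varepsilon f(a)=F$ [9, Propositions 16 and 17]. At one point, therefore, the cases $\varepsilon=0$ and $\varepsilon>0$ have the same answer.

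For $\varepsilon=0$, Azagra, Ferrera, Gómez-Gil and Mudarra [2] characterized the values and compact subdifferentials that can be prescribed on an arbitrary set. For finitely many polytopes their conditions form a linear system (see Remark 1). On the real line it even suffices to examine the points two at a time. We know of no corresponding result, and of no complexity lower bound, for $\varepsilon>0$.

Our purpose is to show that the result of [9] has no comparable extension when $\varepsilon>0$. For $m$ rational points in $\mathbb R^n$, polytopes given by rational inequalities and a fixed rational $\varepsilon>0$, we obtain the following classification. Its first column is due to [9].

| | $m=1$ | $m\le m_0$, with $m_0\ge2$ fixed | $m$ unrestricted |
|---|---|---|---|
| $n\ge1$ fixed | always solvable | polynomial time | $\exists\mathbb R$-complete |
| $n$ unrestricted | always solvable | NP-complete | $\exists\mathbb R$-complete |

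The main result is Theorem 2, a universality theorem for intervals on the line. Its consequences in Corollaries 2 and 3 depend on no complexity assumption. Theorems of this kind originate with Mnëv [12]. The closest ones in convex geometry known to us concern nested polytopes ([17], [7]), and their constructions use growing dimension.

We borrow two techniques. Rescaling a polynomial system to a small range is standard in $\exists\mathbb R$-hardness proofs [1]. The two-point reduction starts from a form of the theorem of Pardalos and Vavasis [13] on quadratic programs with one negative eigenvalue.

Section 2 fixes the notation. Section 3 gives a finite solvability criterion and the upper bounds. Sections 4 and 5 contain the lower bounds for two points and for the line, respectively, and Section 6 draws the conclusions.

## 2 Preliminaries

We write $x'y$ for the scalar product and $\Gamma(\mathbb R^n)$ for the class of proper lsc convex functions. For $f\in\Gamma(\mathbb R^n)$, with conjugate $f^*$, and $a\in\operatorname{dom}f$,
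$$\partial_\varepsilon f(a)=\{u: G_f(a,u)\le\varepsilon\},\qquad G_f(a,u):=f(a)+f^*(u)-a'u. \tag{1}$$
The *gap* $G_f(a,\cdot)$ is convex and lsc, and its infimum is $0$.

By *data* we mean a family $\mathcal D=\{(a_i,F_i),\ i=1,\dots,m\}$ of distinct points and nonempty polytopes
$$F_i=\{u\in\mathbb R^n: h(u)\ge0,\ h\in\mathcal H_i\},$$
where each $\mathcal H_i$ is a finite list of affine functions. The data are *rational* if the points and these functions are. An *$\varepsilon$-solution* is an $f\in\Gamma(\mathbb R^n)$ such that $a_i\in\operatorname{dom}f$ and $\partial_\varepsilon f(a_i)=F_i$ for all $i$. The *value set* is
$$V_\varepsilon(\mathcal D):=\{(f(a_i)-f(a_1))_{i=1}^m: f\text{ is an }\varepsilon\text{-solution}\}.$$

We denote by INV the problem of deciding whether rational data have an $\varepsilon$-solution, for a fixed rational $\varepsilon>0$. The choice of $\varepsilon$ is immaterial, because
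$$\partial_{\lambda\varepsilon}(\lambda f)(a)=\lambda\,\partial_\varepsilon f(a),\qquad\lambda>0. \tag{2}$$

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the reals. It contains NP; see [16]. We use two known results.

- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[\frac12,2]$ [1].
- Existential sentences in a bounded number of real variables can be decided in time polynomial in their length and in the degrees of their polynomials [14].

*Remark 1* By [2, Theorem 1.2], a $0$-solution with values $f(a_i)=c_i$ exists if and only if, for all $i\neq j$,
$$c_i-c_j\ge\max\{(a_i-a_j)'u: u\in F_j\},$$
with strict inequality unless every maximizer belongs to $F_i$. (That theorem concerns finite-valued functions, but necessity is immediate for all of $\Gamma(\mathbb R^n)$.) Hence linear programming decides the case $\varepsilon=0$ in polynomial time. For $n=1$, solvability just means that $\max F_i\le\min F_j$ whenever $a_i<a_j$.

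## 3 A finite criterion

In this section and the next, $\varepsilon=1$. Given $c\in\mathbb R^m$, put $\ell_i(u):=a_i'u-c_i$ and $\ell_{ji}:=\ell_j-\ell_i$. The lists $\mathcal H_i$ are regarded as disjoint.

**Proposition 1 (Existence of solutions)** *There is a $1$-solution with $f(a_i)=c_i$, $i=1,\dots,m$, if and only if there are points $z_j\in\mathbb R^n$ and scalars $\lambda_h\ge0$ such that, for all $i,j$ and all $h\in\mathcal H_i$:*

*(a) $\ell_{ji}+1\ge0$ on $F_j$;*

*(b) $\ell_{ji}(z_j)\ge0$;*

*(c) $h+\lambda_h\ell_{ji}\ge0$ on $F_j$;*

*(d) $h(z_j)+\lambda_h(\ell_{ji}(z_j)-1)\ge0$.*

*The solution can then be chosen finite-valued and polyhedral. Moreover, $V_1(\mathcal D)$ is compact and semialgebraic.*

*Proof.* Let $f$ be such a solution. The lsc function $f^*-\ell_i$ has infimum $0$, and its sublevel set at height $1$ is the compact set $F_i$. So it vanishes at some $z_i$, that is, $z_i\in\partial f(a_i)$.

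For $h\in\mathcal H_i$, the problem of minimizing $h$ on $\operatorname{dom}f^*$ subject to $f^*-\ell_i-1\le0$ has a nonnegative value and the Slater point $z_i$. By [15, Corollary 28.2.1], there is $\lambda_h\ge0$ such that
$$h+\lambda_h(f^*-\ell_i-1)\ge0\quad\text{on }\operatorname{dom}f^*.$$
We also have $f^*\ge\ell_i$. Inserting in these two inequalities the relations $f^*\le\ell_j+1$ on $F_j$ and $f^*(z_j)=\ell_j(z_j)$ gives (a)–(d).

Conversely, assume (a)–(d). Condition (d) with $j=i$ yields $z_i\in F_i$. Take a box $C$ containing every $F_i$, and let $E$ be the set of $(u,r)\in C\times\mathbb R$ such that
$$r\ge\ell_i(u),\qquad h(u)+\lambda_h(r-\ell_i(u)-1)\ge0\qquad(1\le i\le m,\ h\in\mathcal H_i).$$
This polyhedron contains the points $(z_j,\ell_j(z_j))$ and $(u,\ell_j(u)+1)$, $u\in F_j$. It is thus the epigraph of a proper polyhedral function $\varphi$ with $\min(\varphi-\ell_j)=0$ and $\varphi\le\ell_j+1$ on $F_j$. If $\varphi(u)\le\ell_j(u)+1$, then $(u,\ell_j(u)+1)\in E$, which forces $u\in F_j$. By (1), $f:=\varphi^*$ is the required solution.

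Finally, normalize $c_1=0$. Condition (d) with $j=i$ bounds $z_i$ and $\lambda_h$, and then (b) bounds $c$. So $V_1(\mathcal D)$ is a projection of a compact semialgebraic set. $\square$

**Proposition 2 (Upper bounds)** *The following statements hold:*

*(i) INV belongs to $\exists\mathbb R$.*

*(ii) For bounded $m$, INV belongs to NP.*

*(iii) For bounded $m$ and $n$, INV is decidable in polynomial time.*

*Proof.* (i) By the non-homogeneous Farkas lemma, an affine function is nonnegative on $F_j$ if and only if it is a nonnegative combination of $1$ and the members of $\mathcal H_j$. With these multipliers as new unknowns, (a)–(d) become a quadratic system of polynomial size.

(ii) Regard the $m+m^2$ numbers $c_i$ and $a_i'z_j$ as a parameter $\pi$. For fixed $\pi$, the system in (i), together with the equations prescribing $a_i'z_j$, is linear in the other unknowns. Write it as $A(\pi)x=b(\pi)$, $x\ge0$, with entries affine in $\pi$.

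If this system is consistent for some $\pi$, it has a basic feasible solution, determined by a nonsingular square submatrix (possibly empty). The certificate lists the rows and columns of that submatrix. By Cramer's rule, the existence of a $\pi$ for which the submatrix is nonsingular and its basic solution is feasible is an existential sentence in $m+m^2$ variables. The determinants involved have polynomial degree and are computable in polynomial time by interpolation. So [14] verifies the certificate.

(iii) The vertices of each $F_j$ can be listed in polynomial time, and (a) and (c) need only be imposed there. Each $\lambda_h$ then occurs in its own finite system of linear inequalities in one unknown. Such a system is consistent if and only if every two of its inequalities are. Eliminating the $\lambda_h$ in this way leaves a formula of polynomial size and bounded degree in the $m(n+1)$ variables $c_i,z_i$, to which [14] applies. $\square$

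## 4 Two points

The next lemma is a variant of the theorem of [13]. We prove it using the Klee–Minty cube, which is known to have a planar projection retaining all its vertices [8].

**Lemma 1 (Touching a parabola)** *From a 3-SAT formula one can compute in polynomial time a nonempty rational polytope $\Pi\subset\mathbb R^d$ and rational affine functions $\tau,W$ such that*
$$\tfrac15\le\tau\le\tfrac14,\qquad(4+\tau)^2\le W\le19\quad\text{on }\Pi,$$
*and the formula is satisfiable if and only if $W=(4+\tau)^2$ at some point of $\Pi$.*

*Proof.* Let $d$ be the number of Boolean variables. For $y\in\mathbb R^d$, with $y_0:=0$, put
$$p_j=y_j-\tfrac13y_{j-1},\qquad q_j=1-y_j-\tfrac13y_{j-1}.$$
Associate $p_j$ with the $j$-th variable and $q_j$ with its negation. Define $\Pi$ by $p_j,q_j\ge0$ and by requiring that the functions associated with the literals of each clause have sum at least $\frac13$. Then $(\frac12,\dots,\frac12)\in\Pi\subset[0,1]^d$, and $\frac13\le p_j+q_j\le1$ on $\Pi$.

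Since $p_jq_j=p_j-y_j^2+\frac19y_{j-1}^2$, we have
$$R:=\sum_{j=1}^d9^{j-d}p_jq_j=\sum_{j=1}^d9^{j-d}p_j-y_d^2.$$
Hence $\tau:=(4+y_d)/20$ and $W:=(4+\tau)^2+R/400$ are affine, and they satisfy the stated bounds.

At a point of $\Pi$ with $R=0$, one of $p_j,q_j$ vanishes and the other is at least $\frac13$. Declaring the $j$-th variable true when $p_j>0$ then satisfies every clause. Conversely, a satisfying assignment gives such a point by solving recursively $q_j=0$ for the true variables and $p_j=0$ for the false ones. $\square$

**Theorem 1 (Hardness for two points)** *INV is NP-complete for $m=2$ when $n$ is part of the input. This holds even if $F_1$ and $F_2$ are obtained from one polytope by adding one inequality each.*

*Proof.* Membership in NP is Proposition 2(ii). For hardness, take $\Pi=\{y:Cy\le b\}$, $\tau$ and $W$ from Lemma 1, and let
$$\Omega=\Big\{(y,\theta)\in\mathbb R^d\times\mathbb R^3_+:\ \textstyle\sum_i\theta_i\le1,\ Cy\le\big(1-\sum_i\theta_i\big)b\Big\}.$$
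This is the convex hull of $\Pi$, identified with $\Pi\times\{0_3\}$, and the three points $(0_d,e_i)$, where the $e_i$ are the unit vectors. Call one of these points $v_0$. Parametrize the segment joining the other two affinely as $v(\gamma)$, $\frac15\le\gamma\le\frac14$. There are rational affine functions $t,h_1,h_2$ on $\mathbb R^{d+3}$ with the following values.

| | $t$ | $h_1$ | $h_2$ |
|---|---|---|---|
| $v_0$ | $0$ | $2$ | $-1$ |
| $v(\gamma)$ | $2\gamma-1$ | $4+\gamma$ | $1$ |
| $y\in\Pi$ | $5+2\tau(y)$ | $-W(y)$ | $40$ |

Let $F_i=\{u\in\Omega:h_i(u)\ge0\}$, $a_1=0$ and $a_2=\nabla t$. Then $\ell_{21}=t-c$ for a free scalar $c$. In Proposition 1, the conditions attached to the inequalities of $\Omega$ imply $z_1,z_2\in\Omega$, and in that case they hold with zero multipliers. So the data are solvable if and only if there are $c\in\mathbb R$, $\lambda,\mu\ge0$ and $z_1,z_2\in\Omega$ such that
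$$t-c\ge-1\text{ on }F_2,\qquad t-c\le1\text{ on }F_1,\qquad t(z_1)\le c\le t(z_2), \tag{3}$$
$$h_1+\lambda(t-c)\ge0\text{ on }F_2,\qquad h_2+\mu(c-t)\ge0\text{ on }F_1, \tag{4}$$
$$h_1(z_1)\ge\lambda,\qquad h_2(z_1)+\mu(c-t(z_1)-1)\ge0, \tag{5}$$
$$h_2(z_2)\ge\mu,\qquad h_1(z_2)+\lambda(t(z_2)-c-1)\ge0. \tag{6}$$

Assume first that (3)–(6) hold. Evaluating (4) at $v_0\in F_1$ gives $\mu c\ge1$, and evaluating (3) at $v(\frac15)\in F_2$ gives $c\le\frac25$. Thus $0<\nu:=1/\mu\le c\le\frac25$. The affine function $2h_1-t+\nu h_2$ equals $4-\nu$ at $v_0$, equals $9+\nu$ at every $v(\gamma)$, and is negative on $\Pi$. By (5), it is at least $2\lambda+1-c$ at $z_1$. Therefore
$$\lambda\le4+\tfrac12(c+\nu)\le4+c.$$
Evaluating (4) at a point of $\Pi\subset F_2$ gives $\lambda\ge4.2^2/5.5>3$. It follows that $h_1+\lambda(t-c-1)$ is negative at $v_0$ and at every $v(\gamma)$, being at most $2-\lambda$ and $\frac{17}4-\frac32\lambda$, respectively. By (6), it is then nonnegative at some point of $\Pi$. At that point
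$$W\le\lambda(4+2\tau-c)\le(4+c)(4+2\tau-c)\le(4+\tau)^2,$$
so the formula is satisfiable.

Conversely, let $y\in\Pi$ satisfy $W(y)=(4+\tau(y))^2$. Put
$$c=\tau(y),\quad\lambda=4+c,\quad\mu=1/c,\quad z_1=v(c),\quad z_2=y.$$
Then $h_2(z_2)=40\ge\mu$, and the other three inequalities in (5) and (6) are equalities. The table shows that $t\ge-\frac35$ and $t+\frac14h_1\le1$ on $\Omega$. Together with $2c-1\le c\le5+2c$, this gives (3).

Both inequalities in (4) hold on all of $\Omega$. Indeed, on the three rows of the table, $h_1+\lambda(t-c)$ is bounded below by the positive numbers
$$2-4.25\cdot0.25,\qquad4.2-4.25\cdot0.85,\qquad-19+4.2\cdot5.15,$$
while $ch_2+c-t$ is bounded below by $0$, $\frac12$ and $\frac52$. So the data are solvable. $\square$

## 5 Points on the real line

A *basic set* is the set $S$ of points of a cube $[-1,1]^d$ that satisfy finitely many weak polynomial inequalities with integer coefficients. Exponents are encoded in unary.

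**Theorem 2 (Universality on the line)** *Let $\varepsilon>0$ be rational. From a basic set $S$ one can compute in polynomial time rational data $\mathcal D$, with $n=1$, for which there is a bijection $S\to V_\varepsilon(\mathcal D)$. This bijection is polynomial, its inverse is affine, and both have rational coefficients. In particular, $\mathcal D$ is solvable if and only if $S\ne\emptyset$.*

The proof occupies Subsections 5.1–5.3. Prescribing $\partial_\varepsilon f(a)=[l,r]$ ties $f(a)$ to $f^*(l)$ and $f^*(r)$, so a chain of adjacent intervals carries one real unknown along the line. We use two families of such chains, which slide past each other. Wherever two pairs of chains meet, convexity imposes a chosen inequality on their unknowns.

### 5.1 One quadratic relation

Let $Q(z_1,z_2,z_3,z_4)$ denote the inequality
$$(2+z_1-z_2)(2+z_3-z_4)\ge4+z_2-z_3.$$
It is invariant under adding one number to all four arguments. A *$Q$-system* is a finite list of such constraints whose arguments are variables or constants.

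**Lemma 2 (Normal form)** *From a basic set $S$ one can compute in polynomial time a rational $\delta\in\,]0,\frac1{16}]$ and a $Q$-system, with constants in $\{0,\delta\}$, whose solution set is*
$$Z=\{(\delta x,P(x)):x\in S\}$$
*for a polynomial map $P$ with rational coefficients. All coordinates of the points of $Z$ lie in $[-\frac1{16},\frac1{16}]$.*

*Proof.* Include the inequalities $1\pm x_i\ge0$, and introduce a variable for each intermediate result in the evaluation of the polynomials, building the coefficients from their binary expansions. This gives conditions $y_1+y_2=y_3$, $y_1y_2=y_3$ and $y\ge0$ on the variables and the constant $1$. Each variable is a polynomial in $x$, bounded in absolute value on the cube by $2^b$, where $b\ge0$ is a polynomially bounded integer.

Let $\delta=2^{-b-7}$ and substitute $Y=\delta y$. The constant $1$ becomes $\delta$. A product becomes $Y_1Y_2=U$, where $U=\delta Y_3$ is obtained from $b+7$ halvings, each an addition constraint. On solutions, all these variables have absolute value at most $2^{-7}$.

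Direct expansion gives
$$\begin{aligned}
Q(0,0,y,y)&\iff y\ge0,\\
Q(r+3p+2q,\ r+2p+2q,\ 0,\ -q)&\iff pq\ge r,\\
Q(x,z,y,y)\text{ and }Q(y,y,z,x)&\iff 3z=2x+y.
\end{aligned}$$
The first line expresses the sign conditions. The second, applied to $(p,q,r)=(Y_1,Y_2,U)$ and to $(-Y_1,Y_2,-U)$, expresses a product once its arguments have been introduced by additions. The third expresses any addition $x+y=z$ through three new variables $\tilde x,w,\tilde w$ subject to
$$3w=2\cdot0+x,\quad3w=2\tilde x+0,\quad3\tilde w=2\tilde x+y,\quad3\tilde w=2\cdot0+z.$$
Each variable introduced in this paragraph is a uniquely determined rational affine function of the previous ones. On solutions, its absolute value is at most $6\cdot2^{-7}<\frac1{16}$. $\square$

The relation $Q$ arises by perturbing $\xi\mapsto\frac32|\xi-3|$ and its conjugate.

**Lemma 3 (Convexity implies $Q$)** *Let $g\in\Gamma(\mathbb R)$ be subdifferentiable at $0$ and $1$, and let $g^*$ be subdifferentiable at $\frac12$ and $\frac32$. Write*
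$$g(0)=\tfrac92+z_1,\quad g(1)=3+z_2,\quad g^*(\tfrac12)=\tfrac32-z_3,\quad g^*(\tfrac32)=\tfrac92-z_4. \tag{7}$$
*If $|z_p-z_q|\le1$ for all $p,q$, then $Q(z_1,z_2,z_3,z_4)$ holds.*

*Proof.* Put $\sigma=g(1)-g(0)$, $\chi=g^*(\frac32)-g^*(\frac12)$ and $G=G_g(1,\frac12)$, that is,
$$\sigma=-\tfrac32+z_2-z_1,\qquad\chi=3+z_3-z_4,\qquad G=4+z_2-z_3. \tag{8}$$
Then $\sigma<\frac12$, $\chi>1$ and $G>1$, and $Q$ reads $(\frac12-\sigma)(\chi-1)\ge G$.

Take $v\in\partial g(1)$ and $x\in\partial g^*(\frac12)$, so that $v\ge\sigma$ and $x\le\chi$. The subgradients of $g$ at $0$ are at most $\sigma<\frac12$, and $\frac12\in\partial g(x)$, so monotonicity gives $x\ge0$. The subgradients of $g^*$ at $\frac32$ are at least $\chi>1$, and $1\in\partial g^*(v)$, so $v\le\frac32$. Moreover,
$$G=g(1)-g(x)+\tfrac12(x-1)\le(\tfrac12-v)(x-1).$$
If both factors were negative, their product would be at most $1<G$. Hence both are positive, and $G\le(\frac12-\sigma)(\chi-1)$. $\square$

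### 5.2 Construction of the data

We measure $f\in\Gamma(\mathbb R)$ and its conjugate against a parabola:
$$\alpha_f(x):=f(x)-\tfrac12x^2,\qquad\beta_f(u):=\tfrac12u^2-f^*(u).$$
Thus
$$G_f(x,u)=\alpha_f(x)-\beta_f(u)+\tfrac12(x-u)^2. \tag{9}$$
Take the system of Lemma 2. Add the trivially true constraints $Q(0,0,0,0)$ and $Q(v,v,v,v)$, for every variable $v$. Let $J$ be the resulting number of constraints.

**Chains and nodes.** To the $p$-th argument of the $j$-th constraint we attach a *chain* $(j,p)$. If the argument is a variable, that variable is the *label* of the chain, and $\kappa_{jp}:=0$. If it is a constant, the label is a new symbol $o$, and $\kappa_{jp}$ is that constant.

The chains $(j,1),(j,2)$ form the *$X$-pair* $j$, and $(j,3),(j,4)$ form the *$Y$-pair* $j$. Every label occurs on an $X$-chain and on a $Y$-chain. The *local position* of chain $(j,p)$ is $\xi_p$, where
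$$(\xi_1,\xi_2,\xi_3,\xi_4)=(0,1,\tfrac12,\tfrac32).$$

Each chain has one *node* at each *stage* $k=0,\dots,K$. Nodes of $X$-chains are *primal* at even stages and *dual* at odd stages. For $Y$-chains the opposite holds. Two consecutive nodes of a chain form a *link*. We shall give every node a position $w$ and a height $\eta$ so that each link, with primal node $\mathrm P$ and dual node $\mathrm D$, satisfies
$$\eta_{\mathrm P}-\eta_{\mathrm D}+\tfrac12(w_{\mathrm P}-w_{\mathrm D})^2=\varepsilon. \tag{10}$$

**Tests.** A *test* consists of an $X$-pair, a $Y$-pair, a parity and a convex *model function* $g$. We use three kinds.

- *Range tests.* For each $j$ and each parity, take the two pairs numbered $j$ and $g(\xi)=\frac12\xi^2$.
- *Comparison tests.* For each parity, and each choice of an $X$-chain and a $Y$-chain with the same label, take the pairs containing these two *selected* chains. Let $a$ be the local position of the selected chain that is primal at this parity, and $b$ that of the other. Take $g(\xi)=(\xi-a)^2+b(\xi-a)$.
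- *Quadratic tests.* For each $j$, take the two pairs numbered $j$, even parity and $g(\xi)=\frac32|\xi-3|$.

Choose integers $s_0=0,s_1,\dots,s_K$ with $|s_{k+1}-s_k|\le1$ and $|s_k|\le2J$, and assign a stage to each test, as follows. A test involving the $X$-pair $i$ and the $Y$-pair $j$ gets a stage $k\in[3,K-3]$ of its parity such that
$$s_k=2(j-i),\qquad s_{k-1}=s_{k+1}=s_k+1. \tag{11}$$
The stages of different tests are at least $4$ apart. There are $O(J^2)$ tests, and the sequence may pause to adjust parities, so $K=O(J^3)$ suffices.

The *offset* of each of the four nodes of a test is $\alpha_g(\xi_p)$ if the node is primal and $\beta_g(\xi_p)$ if it is dual. In a quadratic test we add $\kappa_{jp}$ to it. Offsets vanish in range tests. In all tests they are rational and at most $5$ in absolute value; for comparison tests, use $g^*(u)=au+\frac14(u-b)^2$.

**Initial placement.** Put
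$$M=200,\qquad N=100JM,\qquad A=N-\frac{M^2}{16N},\qquad B=N+\frac{M^2}{16N}.$$
By (2), we may work with $\varepsilon=\frac12B^2$ and rescale at the end. Since $B^2=A^2+M^2/4$,
$$\tfrac12(A\pm M/2)^2-\varepsilon=\pm AM/2. \tag{12}$$

Start from $X_0=Y_0=H_0=0$, and let $\Delta_k=s_{k+1}-s_k$. If $\Delta_k=0$, set $X_{k+1}=X_k+B$ and $Y_{k+1}=Y_k+B$. Otherwise set
$$X_{k+1}=X_k+A+\Delta_kM/2,\qquad Y_{k+1}=Y_k+A-\Delta_kM/2.$$
In both cases let $H_{k+1}=H_k+(-1)^k\Delta_kAM/2$.

At stage $k$, the *centre* of the $X$-pair $j$ is $X_k+2jM$, and that of the $Y$-pair $j$ is $Y_k+2jM$. Place each node at the centre of its pair plus its local position, with height $H_k$. By (12) and the choice of $\varepsilon$, every link satisfies (10).

We have $X_k-Y_k=s_kM$. So the $X$-pair $i$ and the $Y$-pair $j$ share a centre exactly when $s_k=2(j-i)$, and distinct centres of one stage are at least $M$ apart. By (11), the two pairs of a test share a centre at its stage, and no centre is shared at the two adjacent stages.

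**Insertion of the offsets.** Consider a node of a test at stage $k$, with offset $\theta$. Add $\theta$ to its height. Put $\omega=1$ if it is primal and $\omega=-1$ if it is dual.

Treat each of its two neighbours on the chain as follows. Let $d$ be the initial distance from the neighbour at stage $k\pm1$ to the node at stage $k\pm2$, and $\tilde d$ its initial distance to the tested node. Move the neighbour towards the tested node by the signed amount
$$e=\frac{\omega\theta}{d+\tilde d},$$
and add $\omega(de+\frac12e^2)$ to its height. This preserves (10) on the outer link. It restores (10) on the inner link, because
$$\omega(de+\tfrac12e^2)-\theta=\omega(-\tilde de+\tfrac12e^2).$$
Different tests affect different links, so (10) now holds everywhere. Also $|e|\le\frac1{20}$, and every height at stage $k$ differs from $H_k$ by at most $6$.

Any number within $20$ of a centre of stage $k$ is within $5JM$ of $X_k$, and $X_{k+1}-X_k\ge N-M$. Hence, if $x$ and $\tilde x$ are within $20$ of centres of stages $k$ and $k+r$, respectively, with $r\ge1$, then
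$$\tilde x-x\ge r(N-M)-10JM\ge rN/2. \tag{13}$$
In particular, the stages are ordered from left to right, and all nodes have distinct positions.

**The data.** For each primal node at stages $1,\dots,K-1$, include in $\mathcal D$ the pair $(w,[w^-,w^+])$. Here $w$ is its position and $w^-<w^+$ are the positions of its two neighbours on the chain. Number the data so that $a_1$ lies on a chain labelled $o$. All these numbers are rational and computable in polynomial time.

### 5.3 The solutions

The *deviation* of $f$ at a node is $\alpha_f(w)-\eta$ if the node is primal and $\beta_f(w)-\eta$ if it is dual. By (9) and (10), the gap $G_f(w_{\mathrm P},w_{\mathrm D})$ of a link equals $\varepsilon$ if and only if its two deviations are finite and equal.

**Lemma 4 (From functions to solutions of the system)** *Let $f$ be an $\varepsilon$-solution of $\mathcal D$. At stages $1,\dots,K-1$, its deviation is a number $\zeta_v$ depending only on the label $v$ of the chain. The vector with coordinates $\zeta_v-\zeta_o$, $v\ne o$, belongs to $Z$.*

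*Proof.* Every dual node is an endpoint of a prescribed interval, so it lies in $\operatorname{dom}f^*$. Stages $0$ and $K$ contain dual nodes. Therefore the dual nodes of the other stages are interior to $\operatorname{dom}f^*$, and $f^*$ is continuous and subdifferentiable there. By (1), every link within stages $1,\dots,K-1$ has gap $\varepsilon$. So the deviation is constant along each chain at these stages. As in the proof of Proposition 1, $f$ is subdifferentiable at every $a_i$.

Consider a test with stage $k$, centre $w$ and model function $g$. Put
$$\tilde f(\xi)=f(w+\xi)-w\xi-\tfrac12w^2-H_k.$$
Then $\alpha_{\tilde f}(\xi)=\alpha_f(w+\xi)-H_k$, and likewise for $\beta$. Let $z_p$ be the deviation at the node with local position $\xi_p$, increased by $\kappa_{jp}$ in a quadratic test. By the definition of the offsets,
$$\tilde f(\xi_p)=g(\xi_p)+z_p\ \text{ at primal nodes},\qquad\tilde f^*(\xi_q)=g^*(\xi_q)-z_q\ \text{ at dual nodes}.$$
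For such $p$ and $q$, the inequality $G_{\tilde f}\ge0$ gives
$$z_q-z_p\le G_g(\xi_p,\xi_q). \tag{14}$$

In a comparison test, the right-hand side vanishes for the selected chains, since $g'(a)=b$. The test of opposite parity gives the reverse inequality. As every label occurs in both families, the deviation depends only on the label.

In a range test, the right-hand side of (14) is $\frac18$ when $|\xi_p-\xi_q|=\frac12$. Using both parities, we see that the four deviations of constraint $j$ differ by at most $\frac38$.

In the quadratic test of constraint $j$, the function $\tilde f$ therefore satisfies (7) with $|z_p-z_q|\le\frac12$. Lemma 3 gives $Q(z_1,z_2,z_3,z_4)$. Subtracting $\zeta_o$ from the four arguments yields the $j$-th constraint. $\square$

**Lemma 5 (Prescribing the deviations)** *Assign to each node a number $\zeta\in[-\frac1{16},\frac1{16}]$. Assume that in each comparison test the two selected nodes have the same number, and that in each quadratic test the four numbers $\zeta+\kappa_{jp}$ satisfy $Q$. Then these numbers are the deviations of a finite-valued polyhedral convex function.*

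*Proof.* A *contact element* is a point of the plane together with a nonvertical line through it. We write the point as $(x,\alpha+\frac12x^2)$ and the line as $\xi\mapsto u\xi-\frac12u^2+\beta$, so that $\beta=\alpha+\frac12(x-u)^2$. The point of element $i$ lies on or above the line of element $j$ if and only if
$$\alpha_i-\beta_j+\tfrac12(x_i-u_j)^2\ge0. \tag{15}$$
Suppose that (15) holds for all $i,j$ in a finite family. Then the maximum $f$ of the lines passes through every point and is supported there by the corresponding line. Hence $\alpha_f(x_i)=\alpha_i$ and $\beta_f(u_i)=\beta_i$.

It thus suffices to give each node an element, with $(x,\alpha)=(w,\eta+\zeta)$ if it is primal and $(u,\beta)=(w,\eta+\zeta)$ if it is dual, so that (15) always holds. We first treat each centre separately. We subtract the centre from $x,u$ and $H_k$ from $\alpha,\beta$, which does not affect (15).

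*Case 1: the centre belongs to one pair only.* Its two nodes have the same type. If they are primal, use the line through their two points. If they are dual, use the intersection point of their two lines. Then (15) holds with equality. The two positions lie in $[-2,2]$ and are at least $\frac9{10}$ apart, and the two prescribed heights lie in $[-7,7]$. So the new slope or abscissa has absolute value at most $14/0.9+2<20$.

*Case 2: the centre is shared and carries no comparison or quadratic test.* The stage is not adjacent to a test stage, so the nodes have their initial positions and heights. Use $x=u=\xi_p$ and $\alpha=\beta=\zeta$. Distinct local positions are at least $\frac12$ apart and the numbers $\zeta$ differ by at most $\frac18$, so (15) holds.

*Case 3: a comparison test.* Use the points and tangent lines of $g$ with the required abscissas or slopes, each raised by its number $\zeta$. The two selected nodes receive the same element, with abscissa $a$. The other primal node has abscissa $a\pm1$, and the other dual node has abscissa $a\pm\frac12$. For distinct elements, the left-hand side of (15) is
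$$(x_i-x_j)^2+\zeta_i-\zeta_j\ge\tfrac14-\tfrac18.$$

*Case 4: a quadratic test.* Let $z_p=\zeta+\kappa_{jp}$, so that $|z_p|\le\frac18$, and define $\sigma,\chi$ by (8). The prescribed points $(0,\frac92+z_1)$ and $(1,3+z_2)$ receive the line through them, of slope $\sigma$. The prescribed lines $\frac12\xi-\frac32+z_3$ and $\frac32\xi-\frac92+z_4$ receive their intersection point, of abscissa $\chi$. The prescribed points lie above the prescribed lines, which are negative on $[0,1]$. The only remaining condition is
$$\tfrac12\chi-\tfrac32+z_3\ge3+z_2+\sigma(\chi-1),$$
and this is $Q(z_1,z_2,z_3,z_4)$.

In every case the local coordinates satisfy $|x|,|u|\le20$, and one of $|\alpha|,|\beta|$ is at most $7$. Hence both are at most $1000$. For elements at distinct centres of one stage, the left-hand side of (15) is then at least
$$\tfrac12(M-40)^2-2000>0.$$
For elements whose stages are $r\ge1$ apart, (13) and $|H_{k+1}-H_k|\le NM/2$ bound it below by
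$$r^2N^2/8-rNM/2-2000>0.$$
So (15) holds for all elements. $\square$

*Proof of Theorem 2.* Let $v(i)$ be the label and $\eta_i$ the height of the node at $a_i$. With the convention $z_o=0$, define
$$T(z)_i=\big(\tfrac12a_i^2+\eta_i\big)-\big(\tfrac12a_1^2+\eta_1\big)+z_{v(i)},\qquad i=1,\dots,m.$$
Lemma 4 gives $V_\varepsilon(\mathcal D)\subset T(Z)$.

Conversely, given $z\in Z$, assign $z_v$ to all nodes with label $v$, and take $f$ from Lemma 5. Every link has gap $\varepsilon$. So, for each datum $(w,[w^-,w^+])$, the convex function $G_f(w,\cdot)$ equals $\varepsilon$ at $w^-$ and $w^+$, and it has infimum $0$. Its sublevel set at height $\varepsilon$ is therefore $[w^-,w^+]$. Thus $f$ is an $\varepsilon$-solution with value vector $T(z)$.

Hence $x\mapsto T(\delta x,P(x))$ maps $S$ onto $V_\varepsilon(\mathcal D)$. Every label occurs among the $v(i)$, so each $\delta x_j$ is a coordinate of the image minus a rational constant. This gives the affine inverse. $\square$

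### 5.4 Consequences

**Corollary 1 (Hardness in fixed dimension)** *For every fixed $n\ge1$, INV is $\exists\mathbb R$-complete when $m$ is part of the input.*

*Proof.* Membership is Proposition 2(i). Halving the variables turns the problem of [1] into the nonemptiness of a basic set, so Theorem 2 gives hardness for $n=1$. Replacing $(a_i,F_i)$ by $((a_i,0_{n-1}),F_i\times\{0_{n-1}\})$ does not affect the solvability of (a)–(d), since the new inequalities can be given zero multipliers. $\square$

**Corollary 2 (Topology and arithmetic of value sets)** *Let $\varepsilon>0$ be rational.*

*(i) A topological space is homeomorphic to the value set of some rational data on the line if and only if it is homeomorphic to a compact semialgebraic set.*

*(ii) For every real algebraic number $\vartheta$, there are rational data on the line whose value set is a single point, with coordinates generating the field $\mathbb Q(\vartheta)$.*

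*Proof.* (i) Necessity follows from Proposition 1 and (2). Conversely, a compact semialgebraic set is homeomorphic to a finite simplicial complex [4, Theorem 9.2.1]. The complex is realized by the basic set given by $x\ge0$, $\sum_ix_i=1$ and $\prod_{i\in I}x_i=0$ for every non-face $I$. Apply Theorem 2.

(ii) Choose a positive integer $q\ge|\vartheta|$. The minimal polynomial of $\vartheta/q$ and a rational isolating interval describe $\{\vartheta/q\}$ as a basic set. Both maps in Theorem 2 have rational coefficients, so they preserve the generated field. $\square$

**Corollary 3 (Absence of a Helly number)** *For every rational $\varepsilon>0$ and every $q\in\mathbb N$, there are rational data on the line with no $\varepsilon$-solution such that every subfamily of at most $q$ data has one.*

*Proof.* Apply the construction to $S=\emptyset$, with the test stages at least $2q+3$ apart. The resulting data are unsolvable by Lemma 4.

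Retain at most $q$ of them. Between two consecutive test stages there are $q+1$ disjoint couples of consecutive stages, and one of these couples contains no retained primal node. Cut all chains between its two stages. This divides the stages into blocks, each containing one test, and cuts no link of a retained node.

In the block of the quadratic test $j$, assign $\zeta=-\kappa_{jp}$ along the chains $(j,p)$. Assign $\zeta=0$ everywhere else. Since $Q(0,0,0,0)$ holds, Lemma 5 applies. The resulting function has gap $\varepsilon$ on every uncut link, so it solves the retained data. $\square$

## 6 Conclusions

At one point, the inverse problem for $\varepsilon$-subdifferentials has no obstruction [9]. For $\varepsilon=0$ and finitely many polytopes, the obstructions are linear [2]. For $\varepsilon>0$, Farkas' lemma still leads to a finite criterion, but this criterion is quadratic.

The lower bounds show that it cannot be substantially simplified. Unless P = NP, no polynomial-time test exists for two points in unrestricted dimension. Unless NP = $\exists\mathbb R$, solvability for intervals on the line has no polynomially verifiable certificates. Unconditionally, solvability on the line cannot be decided by checking that all subfamilies of a bounded size are solvable, and the value sets have every topological type that Proposition 1 allows.

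Theorem 1 relies on describing the polytopes by inequalities. We have not determined the complexity of the two-point problem when they are given by their vertices. The results of Section 5 hold for either description.

## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is $\exists\mathbb R$-complete. J. ACM **69**, 4:1–4:70 (2022)
2. Azagra, D., Ferrera, J., Gómez-Gil, J., Mudarra, C.: Extensions of convex functions with prescribed subdifferentials. arXiv:1811.05538 (2018)
3. Bajaj, A., Hare, W., Lucet, Y.: Visualization of the $\varepsilon$-subdifferential of piecewise linear-quadratic functions. arXiv:1709.08239 (2017)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. **16**, 605–611 (1965)
6. Correa, R., García, Y., Hantoute, A.: Nonconvex integration using $\varepsilon$-subdifferentials. Optimization **67**, 2205–2227 (2018)
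7. Dobbins, M.G., Holmsen, A., Miltzow, T.: A universality theorem for nested polytopes. arXiv:1908.02213 (2019)
8. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
9. Goberna, M.A., Ridolfi, A.B., Vera de Serio, V.N.: Selected applications of linear semi-infinite systems theory. Vietnam J. Math. **48** (2020)
10. Hiriart-Urruty, J.-B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms I, II. Springer, Berlin (1993)
11. Kumar, D., Lucet, Y.: Computation of the epsilon-subdifferential of convex piecewise-defined functions in optimal worst-case time. arXiv:1803.01074 (2018)
12. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry – Rohlin Seminar, Lecture Notes in Math. 1346, pp. 527–543. Springer, Berlin (1988)
13. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. **1**, 15–22 (1991)
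14. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals. Part I. J. Symbolic Comput. **13**, 255–299 (1992)
15. Rockafellar, R.T.: Convex Analysis. Princeton U.P., Princeton (1970)
16. Schaefer, M., Cardinal, J., Miltzow, T.: The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006 (2024)
17. Shitov, Y.: A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068 (2016)
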